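\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\vec}[1]{\bm{#1}}
\DeclareMathOperator{\sign}{sgn}

\title{A Short Analysis of the Active and Noise-Tolerant\\ Strategic Perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Balcan and Beyhaghi. The theorem says that an active Perceptron learns a halfspace from uniformly distributed strategic agents to excess error $\eps$, using $\tilde O(d\ln\frac1\eps)$ labels and making $\tilde O(d\ln\frac1\eps)$ additional mistakes, while tolerating adversarial noise on an $\tilde\Omega(\eps)$ fraction of the labels. The original proof imports the convergence analysis of Yan and Zhang. We replace that analysis by a single one-step inequality for the exponential of the angle to the target. The inequality holds on the whole sphere, so it can be iterated without stopping times, and Markov's inequality finishes the proof. It also shows that the algorithm converges from every initial vector, so no initialization procedure is needed.
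\end{abstract}

\section{Introduction}\label{sec:intro}

An active learner pays for each label and chooses which ones to request. A learner facing strategic agents sees features that may have been altered to win a positive decision~\cite{HMPW16}. Balcan and Beyhaghi~\cite{BB25} showed that a Perceptron can handle both constraints, together with adversarial label noise. Their algorithm raises the acceptance threshold, as in~\cite{ABBN21}, and requests labels only from rejected agents, who have no reason to manipulate. The queried examples are therefore truthful, and the algorithm behaves like the active Perceptron of Yan and Zhang~\cite{YZ17}.

That reduction is short. The difficulty lies in the convergence theorem of~\cite{YZ17}, which is used in~\cite{BB25} as a black box. Yan and Zhang measure progress by the cosine of the angle between the hypothesis and the target. The effect of a step on the cosine depends on the current angle, so their proof must also control the upper envelope of the sequence of angles, which it does by martingale concentration. It assumes an acute initial angle, supplied by a separate procedure.

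\paragraph{Our Results and Techniques.}
We prove all five guarantees of the main theorem of~\cite{BB25}, for the same algorithm, schedules and noise level, without using any result of~\cite{BB25} or~\cite{YZ17}. We measure progress by the angle $\phi$ itself. There are two steps.
\begin{enumerate}
\item \textbf{An update is a step along a great circle.} If the step has length $\alpha$, and its direction has correlation $\xi$ with the direction to the target, then the new angle is at most $\phi-\alpha\xi+\alpha^2/(2\phi)$. With a correct label, the algorithm takes the step only when it helps. The length $\alpha$ is of the order of the band width $b$, and \emph{the law of $\xi$ does not depend on $\phi$}.
\item \textbf{One potential contracts everywhere.} It follows that $V=e^{\phi/(3b)}$ satisfies $\E V_{t+1}\le\rho\,\E V_t+C$ with $\rho<1$, wherever the iterates go. This recursion bounds the last iterate, which gives the error guarantee, and the intermediate iterates, which gives the mistake bound.
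\end{enumerate}
The conclusion is slightly stronger than the original. The initial vector is arbitrary, and the bounds on unlabeled examples and running time improve by a factor $\ln\frac1\eps$.

\subsection{Related Literature}

The algorithm and the treatment of manipulation (Lemma~\ref{lm:action}) are due to~\cite{BB25}, building on~\cite{ABBN21}. Dasgupta, Kalai and Monteleoni~\cite{DKM05} brought the reflection update to active learning and used the fact that, with a correct label, it never increases the angle. The query band and the plan of halving the angle in each epoch come from~\cite{YZ17}, the closest earlier analysis. Bounding the noise in a band by the total noise divided by the mass of the band, and then applying Cauchy--Schwarz, is a standard step in localization arguments~\cite{ABL17}. Shen~\cite{She21} tolerates noise $\Omega(\eps)$ under isotropic log-concave distributions by a regret analysis. His algorithm is different, and uses projections, averaging and a warm start.

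Our two tools are classical. The geometric inequality is the spherical case of Toponogov's comparison theorem, which underlies the Riemannian subgradient method of Ferreira and Oliveira~\cite{FO98}. A Riemannian view of band-based halfspace learning also appears in~\cite{DDKWZ23}. The recursion for an exponential potential is Hajek's drift method~\cite{Haj82}, and Jeong, Needell and Rebrova~\cite{JNR24} apply a stopped version of it to regression with corrupted responses. We prove the few lines we need from each. Our contribution is the observation that, for this Perceptron, the geometric inequality gives the drift condition on the entire sphere.

\paragraph{Organization of the Paper.}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:main} contains the theorem, the algorithm and the complete proof. Section~\ref{sec:discussion} records two by-products.

\section{Model and Preliminaries}\label{sec:model}

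\paragraph{Strategic Manipulation and Utility Model.}
Agents arrive one at a time and know the classifier in use. An agent with true features $\vec z\in\R^d$ reports a vector $\vec x$, pays $c\|\vec x-\vec z\|$, and gains $1$ if the report is classified as positive. The agent maximizes gain minus payment. The learner knows $c>0$, sees $\vec x$, makes a prediction, and may query the agent's label $y\in\{-1,+1\}$.

\paragraph{Instance Space and Distributional Assumptions.}
The pairs $(\vec z,y)$ are i.i.d., and $\vec z$ is uniform in the unit ball of $\R^d$, where $d\ge2$. The \emph{$\nu$-bounded inseparability condition} with respect to a unit vector $\vec u$ is
\[
\P[y\ne\sign(\vec u\cdot\vec z)]\le\nu .
\]
We call a label \emph{correct} if it equals $\sign(\vec u\cdot\vec z)$. Nothing else is assumed about the labels.

\paragraph{Notation.}
We write $\hat{\vec x}=\vec x/\|\vec x\|$ and $\xi_\pm=\max(\pm\xi,0)$. The angle between unit vectors is $\theta(\vec w,\vec u)=\arccos(\vec w\cdot\vec u)$. Projecting $\vec z$ onto a plane that contains $\vec w$ and $\vec u$ gives
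\begin{equation}\label{eq:disagree}
\P[\sign(\vec w\cdot\vec z)\ne\sign(\vec u\cdot\vec z)]=\theta(\vec w,\vec u)/\pi .
\end{equation}
For a target error $\eps\in(0,1/e]$ and a confidence parameter $\delta\in(0,1)$, put
\[
L=\ln d+\ln\tfrac1\delta+\ln\ln\tfrac1\eps .
\]

\section{Active and Noise-Tolerant Strategic Perceptron}\label{sec:main}

We prove the following form of the main theorem of~\cite{BB25}.

\begin{theorem}\label{thm:main}
Run the algorithm of Section~\ref{sec:alg} from any unit vector $\vec v_0$, with
\[
m_k=\Theta\Big(d\Big(\ln d+\ln\frac k\delta\Big)\Big),\qquad
b_k=\Theta\Big(\frac{2^{-k}}{\sqrt d\,\ln(km_k/\delta)}\Big).
\]
If the $\nu$-bounded inseparability condition holds with respect to $\vec u$ for some $\nu\le\Theta(\eps/L)$, then with probability at least $1-\delta$ the algorithm
\begin{enumerate}[noitemsep,topsep=2pt]
\item returns a classifier that disagrees with $\sign(\vec u\cdot\vec z)$ on a fresh agent with probability at most $\eps$;
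\item queries $O(dL\ln\frac1\eps)$ labels;
\item draws $O(dL^2/\eps)$ unlabeled examples;
\item makes at most $O(dL^2\ln\frac1\eps)$ more mistakes than $\vec u$;
\item runs in time $O(d^2L^2/\eps)$.
\end{enumerate}
\end{theorem}

As in~\cite{YZ17,BB25}, each $\Theta$ stands for a suitable absolute constant. The proof works whenever the constant in $b_k$ is small enough, the one in $m_k$ is then large enough, and the one in $\nu$ is then small enough.

\subsection{The Strategic Active Perceptron of~\cite{BB25}}\label{sec:alg}

The algorithm runs in epochs $k=1,\dots,k_0$, where $k_0=\lceil\log_2\frac1\eps\rceil$. Epoch $k$ sets $\vec w_0=\vec v_{k-1}$, $m=m_k$ and $b=b_k$, and does the following for $t=0,\dots,m-1$.
\begin{enumerate}[topsep=4pt]
\item \textbf{Prediction rule.} Classify each arriving report $\vec x$ as positive if and only if $\vec w_t\cdot\vec x\ge1/c$.
\item \textbf{Label query region.} Continue until a report $\vec x_t$ lies in the band
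\[
R_t=\{\vec x:-b\le\vec w_t\cdot\hat{\vec x}\le-b/2\},
\]
and query its label $y_t$.
\item \textbf{Update rule.} If $y_t=+1$, set $\vec w_{t+1}=\vec w_t-2(\vec w_t\cdot\hat{\vec x}_t)\hat{\vec x}_t$. Otherwise set $\vec w_{t+1}=\vec w_t$.
\end{enumerate}
The epoch returns $\vec v_k=\vec w_m$, and the final classifier accepts $\vec x$ when $\vec v_{k_0}\cdot\vec x\ge1/c$. The update is a reflection, so all iterates are unit vectors.\footnote{The update is printed in~\cite{BB25} with a plus sign. The reflection used here and in~\cite{YZ17} is the intended rule: the text of~\cite{BB25} requires the update to preserve the norm, and with a plus sign and correct labels $\vec u\cdot\vec w_t$ could never increase.}

Manipulation enters the analysis only through the next lemma.

\begin{lemma}[Strategic Action]\label{lm:action}
Almost surely, an agent facing $\vec w_t$ receives the prediction $\sign(\vec w_t\cdot\vec z)$. The agent is queried if and only if $\vec z\in R_t$, and in that case $\vec x=\vec z$.
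\end{lemma}

\begin{proof}
The cheapest accepted report costs $(1-c\,\vec w_t\cdot\vec z)_+$. If $\vec w_t\cdot\vec z<0$, this exceeds $1$, so the agent reports $\vec z$ and is rejected. If $\vec w_t\cdot\vec z>0$, it is less than $1$, so the agent is accepted, and neither $\vec z$ nor $\vec x$ lies in $R_t$.
\end{proof}

\subsection{Proof of the Main Result}

We first analyze one epoch, with band width $b\le1/\sqrt d$, and write $\phi_t=\theta(\vec w_t,\vec u)$. We need two standard facts about the uniform distribution.

\begin{lemma}\label{lm:sphere}
\textup{(a)} A coordinate $\xi$ of a uniform unit vector in $\R^n$, $n\ge1$, has $\E\xi^2=1/n$ and $\E\xi_+\ge1/(3\sqrt n)$.
\textup{(b)} For every $\vec w_t$, we have $\P[\vec z\in R_t]\ge p:=b\sqrt d/24$.
\end{lemma}

\begin{proof}
(a) The first claim holds by symmetry. A standard Gaussian $\vec g\in\R^n$ has independent length and direction, so $1/\sqrt{2\pi}=\E(g_1)_+=\E\|\vec g\|\,\E\xi_+\le\sqrt n\,\E\xi_+$.

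(b) The variable $\xi=\vec w_t\cdot\hat{\vec z}$ has density $\kappa(1-s^2)^{(d-3)/2}$ on $(-1,1)$, where $\kappa$ is the normalizing constant. Integration gives $\E\xi_+=\kappa/(d-1)$, so $\kappa\ge\sqrt d/6$ by (a). On $[-b,-b/2]$ the density is therefore at least $\kappa(1-b^2)^{d/2}\ge\kappa(1-db^2/2)\ge\sqrt d/12$.
\end{proof}

Now consider one query, and drop the index $t$. Choose unit vectors $\vec a,\vec s$ orthogonal to $\vec w$ such that
\[
\vec u=\cos\phi\;\vec w+\sin\phi\;\vec a,\qquad
\hat{\vec x}=-\sin\tfrac\alpha2\;\vec w+\cos\tfrac\alpha2\;\vec s,
\]
where $\alpha=2\arcsin|\vec w\cdot\hat{\vec x}|$. Since $\vec x$ lies in the band and $b\le1/\sqrt2$, we have $b\le\alpha\le3b$. Let $\xi=\vec a\cdot\vec s$, and let $\phi'$ be the angle to $\vec u$ after the query. The next lemma is deterministic.

\begin{lemma}[One Step]\label{lm:step}
We have $\phi'\le\phi+\alpha$. If $\phi>0$, then also
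\[
\phi'\le\phi+\frac{\alpha^2}{2\phi}+
\begin{cases}
-\alpha\xi_+&\text{if the label is correct,}\\
\phantom{-}\alpha\xi_-&\text{otherwise.}
\end{cases}
\]
\end{lemma}

\begin{proof}
The reflected vector is
\[
\tilde{\vec w}=\vec w+2\sin\tfrac\alpha2\;\hat{\vec x}=\cos\alpha\;\vec w+\sin\alpha\;\vec s .
\]
Its angle $\psi$ to $\vec u$ satisfies
\[
\cos\psi=\cos\phi\cos\alpha+\xi\sin\phi\sin\alpha
=\tfrac{1+\xi}2\cos(\phi-\alpha)+\tfrac{1-\xi}2\cos(\phi+\alpha).
\]
The function $\arccos^2$ is convex on $[-1,1]$, because its derivative at $\cos\beta$ is $-2\beta/\sin\beta$, which decreases in $\beta\in(0,\pi)$. Also $\arccos^2(\cos\beta)\le\beta^2$ for all real $\beta$. Hence
\[
\psi^2\le\tfrac{1+\xi}2(\phi-\alpha)^2+\tfrac{1-\xi}2(\phi+\alpha)^2=\phi^2-2\phi\alpha\xi+\alpha^2 .
\]
This gives $\psi\le\phi+\alpha$. Combined with $2\phi\psi\le\phi^2+\psi^2$, it also gives $\psi\le\phi-\alpha\xi+\alpha^2/(2\phi)$.

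Whatever the label, $\phi'\in\{\phi,\psi\}$. This proves the first claim and the case of an incorrect label. If the label is correct, the algorithm reflects exactly when $\vec u\cdot\hat{\vec x}\ge0$, that is, when $\vec u\cdot\tilde{\vec w}\ge\vec u\cdot\vec w$. Then $\phi'=\min(\phi,\psi)$, which proves the remaining case.
\end{proof}

Averaging gives the key inequality. It makes no assumption on the current angle.

\begin{lemma}[Contraction]\label{lm:drift}
Let $V_t=e^{\phi_t/(3b)}$ and $\gamma=1/(30\sqrt d)$. If $\nu\le10^{-6}b\sqrt d$, then
\[
\E[V_{t+1}\mid\vec w_t]\le e^{-\gamma}V_t+e^{16\sqrt d}.
\]
\end{lemma}

\begin{proof}
Fix $\vec w_t$, and with it $\vec a$. If $\phi_t<45b\sqrt d$, then $\phi_{t+1}\le\phi_t+3b\le48b\sqrt d$, so $V_{t+1}\le e^{16\sqrt d}$.

Otherwise $\alpha^2/(2\phi_t)\le3b\gamma$. Let $N$ be the event that the queried label is incorrect. By Lemma~\ref{lm:step}, the ratio $V_{t+1}/V_t$ is at most $e^{\gamma}e^{-\xi_+/3}$ outside $N$, and at most $e^{\gamma}e^{\xi_-}$ on $N$. Since $e^{-s/3}\le1-s/4$ and $e^s\le1+2s$ for $s\in[0,1]$, in both cases
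\[
V_{t+1}/V_t\le e^{\gamma}\big(1-\tfrac14\xi_++2|\xi|\mathbf 1_N\big).
\]
By Lemma~\ref{lm:action}, the queried pair has the law of $(\vec z,y)$ conditioned on $\vec z\in R_t$. Thus $\P[N]\le\nu/p\le120^{-2}$. By symmetry about $\vec w_t$, the vector $\vec s$ is uniform on the unit sphere of the $(d-1)$-dimensional space $\vec w_t^\perp$. Lemma~\ref{lm:sphere}(a) and the bound $\E[|\xi|\mathbf 1_N]\le\sqrt{\E\xi^2\,\P[N]}$ now give
\[
\E[V_{t+1}/V_t\mid\vec w_t]\le e^{\gamma}\Big(1-\frac{1/12-1/60}{\sqrt{d-1}}\Big)\le e^{\gamma}(1-2\gamma)\le e^{-\gamma}.\qedhere
\]
\end{proof}

All the guarantees for an epoch follow by Markov's inequality.

\begin{lemma}[One Epoch]\label{lm:epoch}
Let $0<\theta\le\pi/2$ and $\phi_0\le2\theta$. Suppose that
\begin{equation}\label{eq:cond}
200\,b\sqrt d\le\theta,\qquad mb\ge20\,\theta\sqrt d,\qquad\nu\le10^{-6}b\sqrt d .
\end{equation}
Put $H=\theta/(12b)$ and $T=\lceil2m/p\rceil$. With probability at least $1-2m^2e^{-H}$, the epoch ends with $\phi_m\le\theta/2$, draws at most $T$ examples, and disagrees with $\sign(\vec u\cdot\vec z)$ on at most $3\theta T$ of them.
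\end{lemma}

\begin{proof}
The hypotheses give $V_0\le e^{8H}$, $16\sqrt d\le H$ and $\gamma m\ge8H$. Iterating Lemma~\ref{lm:drift} yields
\[
\E V_t\le e^{8H-\gamma t}+te^{H}.
\]
Therefore
\begin{align*}
\P[\phi_m>\theta/2]&\le e^{-2H}\,\E V_m\le(m+1)e^{-H},\\
\P[\phi_t>3\theta]&\le e^{-12H}\,\E V_t\le me^{-H}\qquad(0\le t<m).
\end{align*}

To count examples, imagine that the loop continues past $t=m-1$, and consider the first $T$ arrivals. Let $Q$ be the number that are queried. Let $K$ be the number that arrive while the current angle is at most $3\theta$ and receive a prediction other than $\sign(\vec u\cdot\vec z)$. By Lemmas~\ref{lm:action} and~\ref{lm:sphere}(b) and by~\eqref{eq:disagree}, each arrival, given the past, adds to $Q$ with probability at least $p$ and to $K$ with probability at most $\theta$. So $\E2^{-Q}\le(1-p/2)^T\le e^{-m}$ and $\E2^K\le(1+\theta)^T\le e^{\theta T}$. Since $\theta T\ge m\ge4H$,
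\[
\P[Q<m]\le(2/e)^m\le e^{-H},\qquad\P[K>3\theta T]\le(e/8)^{\theta T}\le e^{-H}.
\]
The bad events above have total probability at most $(m^2+m+3)e^{-H}\le2m^2e^{-H}$. Outside them, $\phi_m\le\theta/2$, the epoch ends within $T$ arrivals, and $K\le3\theta T$ counts all of its disagreements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\theta_k=\pi2^{-k}$, $\lambda_k=\ln(dk/\delta)$ and $\ell_k=\ln(km_k/\delta)$, and write the schedules as
\[
b_k=\frac{\theta_k}{A\sqrt d\,\ell_k},\qquad m_k=Bd\lambda_k,\qquad A,B=\Theta(1).
\]
Since $k\le k_0\le3\ln\frac1\eps$, we have $\ln2\le\lambda_k\le3L$. For $B\ge1$ it follows that
\[
\ell_k=\ln B+\lambda_k+\ln\lambda_k\le2(1+\ln B)\lambda_k=O(L).
\]
We check~\eqref{eq:cond} for $\theta=\theta_k$. Take $A\ge200$, and then $B$ large enough that $B\ge40A(1+\ln B)$. Then $\ell_k\ge1$ and $m_k\ge20Ad\ell_k$, which give the first two conditions. As $b_k\sqrt d=\Omega(\eps/L)$, the third holds when $\nu$ is at most a small constant times $\eps/L$.

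Apply Lemma~\ref{lm:epoch} to the epochs in turn, conditioning on the earlier ones. The hypothesis $\theta(\vec v_{k-1},\vec u)\le2\theta_k$ is automatic for $k=1$, and for $k>1$ it follows from the success of epoch $k-1$. Since $H\ge16\ell_k$, epoch $k$ fails with probability at most
\[
2m_k^2\Big(\frac{\delta}{km_k}\Big)^{16}\le\frac{\delta}{k(k+1)}.
\]
So all epochs succeed with probability at least $1-\delta$. Assume that they do.

Then $\theta(\vec v_{k_0},\vec u)\le\pi\eps/2$, and item 1 follows from Lemma~\ref{lm:action} and~\eqref{eq:disagree}. Epoch $k$ queries $m_k=O(dL)$ labels and draws at most $T_k=O(m_k\ell_k/\theta_k)=O(dL^22^k)$ examples. It disagrees with $\vec u$ on at most $3\theta_kT_k=O(dL^2)$ of them, and every mistake that $\vec u$ does not make is such a disagreement. Summing over $k\le k_0$ and using $2^{k_0}\le2/\eps$ gives items 2, 3 and 4. Each example takes $O(d)$ time, which gives item 5.
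\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{No Initialization Step.}
To obtain an acute starting angle, \cite{BB25} follows~\cite{YZ17}: it runs the learner from two opposite vectors and tests the two outputs against each other. Lemma~\ref{lm:drift} holds even at $\vec w_t=-\vec u$, so this procedure and its analysis can be dropped.

\paragraph{Wider Bands.}
Lemma~\ref{lm:epoch} also allows a better schedule. Put $r=\sqrt d+L>2$, and take
\[
b_k=\frac{\theta_k}{200\,r},\qquad m_k=\lceil4000\,r\sqrt d\,\rceil,\qquad\nu\le\frac{10^{-9}\,\eps}{1+L/\sqrt d}.
\]
Then~\eqref{eq:cond} holds, $H\ge16r$, and $m_k\le4001r^2\le e^{5r}$. Each epoch fails with probability at most $2e^{-6r}\le e^{-L}/3\le\delta/k_0$. Summing as before, item 1 holds with $O((d+L\sqrt d)\ln\frac1\eps)$ labels and $O((d+L^2)\ln\frac1\eps)$ additional mistakes. When $L=O(\sqrt d)$, both bounds are $O(d\ln\frac1\eps)$, and the tolerated noise is a constant times $\eps$.

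\end{document}
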